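# Behavior-Induced Damping for Off-Policy Temporal-Difference Learning: Optimal Sample Complexity and a Tight Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. asked whether the transitions of the behavior policy can make off-policy temporal-difference (TD) learning faster. They proposed the symmetric part $H$ of the behavior Bellman matrix as the auxiliary metric of a Mirror-Prox method. We determine how many samples this information saves. Call an estimator behavior-blind if its mean depends only on the projected Bellman equation and the feature covariance $C$. TD, GTD2, TDC and TDRC are blind under any deterministic schedule of step sizes, momentum and averaging. Let $\Lambda_H$ and $\Lambda_C$ be the squared condition numbers of the equation in the two metrics. Up to logarithms and a common leverage factor, the minimax sample complexity is $\sqrt{\Lambda_H\Lambda_C}$ for blind estimators and $\Lambda_H$ for all estimators. The second rate is attained by a streaming method that applies $H$ to the value weights, stores logarithmically many vectors, and takes linear time per sample. On off-policy problems that are as well conditioned as on-policy ones, the two rates are $(1-\gamma)^{-3/2}$ and $(1-\gamma)^{-1}$. The mean Mirror-Prox recursion can need order $(1-\gamma)^{-2}$ iterations on such problems with either auxiliary metric.

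## 1. Introduction

Linear TD can diverge when its data come from a policy other than the one being evaluated [2]. Gradient-TD methods remove the divergence with an auxiliary variable [3, 4], but they square the condition number. Long horizons make this costly. A mode that on-policy TD learns in order $(1-\gamma)^{-1}$ steps can take GTD2 order $(1-\gamma)^{-2}$ steps. Hybrid and regularized variants were designed to recover some of the lost speed [5, 6].

Chen et al. [1] sought the remedy in the behavior policy's own transitions. Their method, STHTD-MP, uses a behavior-induced matrix $H$ where GTD2-MP uses the covariance $C$, and it has a better mean contraction factor on three benchmarks. That comparison leaves two questions open. Could a better algorithm that ignores $H$ obtain the same gain? How large is the gain when $H$ is used optimally?

This paper answers both. The main observation is that $H$ bounds the sampling noise of the *target* Bellman matrix, whether or not TD is stable. Damping the value weights with $H$ therefore suppresses the noisy directions and leaves the other directions free to move quickly.

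The contributions are as follows.

- We construct behavior-damped TD (BD-TD), which takes $O(d)$ amortized time per sample. Its error bound needs no stability assumption on the TD matrix (Theorem 1). After a burn-in, it has the first-order error of least-squares TD, or LSTD (Corollary 1).
- We prove that BD-TD is minimax optimal among all estimators, up to logarithms (Theorem 2).
- We prove a polynomially larger lower bound for every behavior-blind estimator, regardless of memory and running time. A blind algorithm matches it (Theorem 2).
- We show that placing $H$ on the auxiliary variable leaves the off-policy mean rate quadratic in the horizon (Proposition 2).

For problems conditioned within a constant factor of the on-policy guarantee, the worst-case costs are these.

| Method | Cost as $\gamma\to1$ |
|---|---|
| Mean recursion of GTD2-MP or STHTD-MP, best step size | $\Omega((1-\gamma)^{-2})$ iterations |
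| Best behavior-blind estimator | $\widetilde\Theta((1-\gamma)^{-3/2})$ samples |
| Best estimator of any kind, attained by BD-TD | $\widetilde\Theta((1-\gamma)^{-1})$ samples |

## 2. Background

### 2.1 Notation

A *problem* consists of a finite Markov decision process with discount $\gamma\in[0,1)$, a behavior policy $\mu$ with a stationary distribution $d_\mu$, a target policy $\pi$ covered by $\mu$, and features $\phi(s)\in\mathbb R^d$.

A sample is obtained by drawing $s\sim d_\mu$ and taking one step under $\mu$. It reveals $\phi=\phi(s)$, $\phi'=\phi(s')$, the importance ratio $\rho$ and the reward $r$. Samples are independent, except in Remark 1. With $\chi=\phi-\gamma\phi'$, define

$$
A=\mathbb E[\rho\phi\chi^\top],\qquad b=\mathbb E[\rho r\phi],\qquad C=\mathbb E[\phi\phi^\top],\qquad H=\tfrac12\mathbb E[\phi\chi^\top+\chi\phi^\top].
$$

The matrix $H$ is the metric of [1]. Since $\phi$ and $\phi'$ have the same law,

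$$
H=\tfrac12\mathbb E\big[\chi\chi^\top+(1-\gamma^2)\phi\phi^\top\big]
=(1-\gamma)C+\tfrac\gamma2\mathbb E\big[(\phi-\phi')(\phi-\phi')^\top\big]. \tag{1}
$$

We write $\widehat A_N,\widehat b_N,\widehat H_N$ for averages over $N$ fresh samples, using the first expression in (1) for $\widehat H_N$. These matrices are only applied to vectors and are never stored.

Put $\|v\|_M^2=v^\top Mv$. The letter $c$ denotes a universal constant, and $\widetilde O$ hides powers of logarithms of the displayed parameters.

**Assumption 1.** There are known numbers $\bar\rho\ge1$ and $\kappa\ge\ell\ge1$ such that $\rho\le\bar\rho$, $\|\phi\|\le1$ and $\|\phi\|_{C^{-1}}^2\le\ell$ almost surely, and

$$
C\succeq I/\kappa,\qquad \mathbb E\big[\|\chi\|_{H^{-1}}^2\,\phi\phi^\top\big]\preceq2\ell C .
$$

The leverage $\ell$ hides no horizon dependence. By (1), $\mathbb E\|\chi\|^2_{H^{-1}}\le2d$, so $\ell=d\max_s\|\phi(s)\|_{C^{-1}}^2$ is valid for every $\gamma$. Linearly dependent features are handled by working in their span.

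### 2.2 Condition numbers and behavior-blind methods

The goal is to solve $A\theta=b$. Accuracy is measured by the mean squared projected Bellman error $J(\theta)=\|b-A\theta\|_{C^{-1}}^2$. For $M\in\{C,H\}$, let

$$
\Lambda_M=\sup_{x\ne0}\frac{\|x\|_M^2}{\|Ax\|_{C^{-1}}^2}.
$$

If $A$ is nonsingular and $\theta^*=A^{-1}b$, then $\|\theta-\theta^*\|_M^2\le\Lambda_MJ(\theta)$. Equation (1) gives $(1-\gamma)C\preceq H\preceq2C$, so

$$
(1-\gamma)\Lambda_C\le\Lambda_H\le2\Lambda_C. \tag{2}
$$

On-policy, $\|x\|_H^2=x^\top Ax\le\|x\|_C\|Ax\|_{C^{-1}}$. This yields $\Lambda_H\le(1-\gamma)^{-1}$ and $\Lambda_C\le(1-\gamma)^{-2}$. Proposition 2 shows that the same orders occur off-policy under a rank condition.

An *estimator* is a function $\hat\theta$ of $n$ samples. Internal randomization can be averaged out without changing $\mathbb E\hat\theta$ or increasing $\mathbb EJ(\hat\theta)$.

**Definition 1.** An estimator is *behavior-blind* if $\mathbb E\hat\theta$ is the same on any two problems with the same $(\gamma,A,b,C)$.

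Suppose that $\hat\theta$ is affine, separately for each sample $i$, in

$$
\big(\rho_i\phi_i\chi_i^\top,\ \rho_ir_i\phi_i,\ \phi_i\phi_i^\top,\ \rho_i\phi_i\phi_i^\top\big). \tag{3}
$$

By independence, its mean is obtained by replacing each tuple with $(A,b,C,C)$, so it is blind. This covers TD, GTD, GTD2, TDC and TDRC. It also covers their variants with deterministic step-size schedules, momentum, scheduled restarts, mini-batches, averaging, recentering on fresh batches, and extra-gradient steps on independent samples.

## 3. Behavior-Damped TD

The saddle function of [1] is $\langle b-A\theta,y\rangle-\frac12\|y\|_H^2$. To solve $Ax=g$ for a given vector $g$, we move the metric to the other variable:

$$
\min_x\max_y\ \langle g-Ax,y\rangle+\frac\lambda2\|x\|_H^2 .
$$

The maximization enforces $Ax=g$. When $A$ is nonsingular, the quadratic term damps the iteration without moving the solution.

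Both variables are preconditioned by an approximation of $C^{-1}$, computed with the accelerated stochastic gradient recursion of Jain et al. [14]. Given $v$, put $\tau=1/(4\sqrt{\kappa\ell})$ and $p_0=q_0=0$. For $0\le k<2N$, draw a fresh $\phi_k$ and set

$$
\begin{aligned}
w_k&=\frac{p_k+\tau q_k}{1+\tau}, & G_k&=\phi_k\phi_k^\top w_k-v,\\
p_{k+1}&=w_k-\tfrac14G_k, & q_{k+1}&=(1-\tau)q_k+\tau w_k-\kappa\tau G_k .
\end{aligned}
$$

Define

$$
\mathcal S_Nv=\frac1N\sum_{k=N}^{2N-1}w_k,\qquad \mathcal Z_Nv=\widehat A_N^\top\mathcal S_Nv .
$$

These approximate $C^{-1}v$ and $A^\top C^{-1}v$. Each call uses new samples.

## 4. Dyadic Correction

The auxiliary variable accumulates residuals and can become large. Multiplying it by a single noisy copy of $A^\top$ would lose the benefit of the damping. We therefore split it into blocks of time and spend more samples on longer blocks.

Let $T=2^m$ with $m\ge1$. A *dyadic block* is a set $\{i2^j+1,\dots,(i+1)2^j\}\subseteq\{1,\dots,T\}$. Let $\mathcal D(t)$ be the partition of $\{1,\dots,t\}$ into dyadic blocks of decreasing lengths given by the binary expansion of $t$. Choose a batch size

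$$
B\ge B_0:=\big\lceil2304\,\ell+4\sqrt{\kappa\ell}\log(3\kappa)\big\rceil,
$$

and set

$$
\beta=m+1,\qquad \delta=\frac{2\bar\rho^2\ell}B,\qquad \lambda=5000\beta^3\delta,\qquad \frac1\alpha=80\bar\rho^2\beta+10\lambda,\qquad c_I=m-\log_2|I| .
$$

**BD-TD.** Start from $x_0=0$ and $g_0=g$. For $t=1,\dots,T$, compute

$$
f_t=\beta\,\mathcal Z_Bg_{t-1}+\sum_{I\in\mathcal D(t-1)}c_Iz_I, \tag{4}
$$

$$
x_t=x_{t-1}+\alpha\,\mathcal S_B\big(f_t-\lambda\widehat H_Bx_{t-1}\big), \tag{5}
$$

$$
g_t=g-\widehat A_Bx_t. \tag{6}
$$

Write $\Delta_I=\sum_{k\in I}g_k$. If $t<T$, take the block $I\in\mathcal D(t)$ that ends at $t$ and store $z_I=\mathcal Z_{B|I|}\Delta_I$. The output is

$$
\mathcal Rg=\bar x=\frac1T\sum_{t=1}^Tx_t .
$$

A call uses at most $7\beta BT$ samples and $O(d)$ amortized operations per sample. It stores $2m+O(1)$ vectors, because $\Delta_I$ and $z_I$ are needed only for $I\in\mathcal D(t)$.

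**A blind counterpart.** Fix a power of two $L\le T$. Start from $x_0'=x_0''=0$ and replace (5) by

$$
k_t=\alpha\mathcal S_Bf_t,\qquad x_t'=x_{t-1}'+k_t,\qquad x_t''=(1-1/L)x_{t-1}''+k_t,\qquad x_t=x_t'+x_t''. \tag{7}
$$

Call the output $\mathcal R^0g$. The estimator $\mathcal R^0\widehat b_N$ is separately affine in the tuples (3), so it is blind. The mean of $\mathcal R\widehat b_N$ depends on just one further matrix, namely $H$.

## 5. Theoretical Analysis

Assumption 1 is in force in Sections 5.1 and 5.2.

### 5.1 Moment bounds and preconditioning

**Lemma 1 (The behavior metric bounds the noise).** For all $x,y$,

$$
\|Ax\|_{C^{-1}}^2\le2\bar\rho^2\|x\|_H^2,\qquad \|A^\top y\|_{H^{-1}}^2\le2\bar\rho^2\|y\|_C^2,
$$

$$
\mathbb E\|(\widehat A_N-A)x\|_{C^{-1}}^2\le\frac{2\bar\rho^2\ell}N\|x\|_H^2,\qquad
\mathbb E\|(\widehat A_N-A)^\top y\|_{H^{-1}}^2\le\frac{2\bar\rho^2\ell}N\|y\|_C^2,
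$$

and $\mathbb E\|(\widehat H_N-H)x\|_{C^{-1}}^2\le(2\ell/N)\|x\|_H^2$.

*Proof.* By (1), $\mathbb E(\chi^\top x)^2\le2\|x\|_H^2$. Cauchy–Schwarz gives $(y^\top Ax)^2\le2\bar\rho^2\|y\|_C^2\|x\|_H^2$, which proves the first two bounds. For the next two, bound the variance of one sample by its second moment and apply Assumption 1.

For the last bound, $C^{-1/2}\widehat H_1C^{-1/2}$ is positive semidefinite with trace at most $\frac12((1+\gamma)^2+1-\gamma^2)\ell\le2\ell$. Hence $\widehat H_1C^{-1}\widehat H_1\preceq2\ell\widehat H_1$. ∎

The next lemma is a version of the guarantee in [14] for a prescribed right-hand side. Its proof uses the potential function of [14, 15].

**Lemma 2 (Covariance solver).** For $N\ge B_0$, the map $\mathcal S_N$ is linear, its mean is a polynomial in $C$, and

$$
\mathbb E\|\mathcal S_Nv-C^{-1}v\|_C^2\le\frac{144\ell}N\|v\|_{C^{-1}}^2 .
$$

*Proof.* The first two claims follow from the recursion and independence.

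Let $\sigma=\|v\|_{C^{-1}}^2$, and subtract $C^{-1}v$ from $p_k,q_k,w_k$ without renaming them. Then $G_k=\phi_k\phi_k^\top w_k+(\phi_k\phi_k^\top-C)C^{-1}v$. Conditionally on the past,

$$
\mathbb E_kG_k=Cw_k,\qquad \mathbb E_k\|G_k\|^2\le2(\|w_k\|_C^2+\sigma),\qquad \mathbb E_k\|G_k\|_{C^{-1}}^2\le2\ell(\|w_k\|_C^2+\sigma).
$$

Use convexity, $C^{-1}\preceq\kappa I$, and the identity $\tau((1-\tau)q_k+\tau w_k)=w_k-(1-\tau)p_k$. They give

$$
\begin{aligned}
\mathbb E_k\|p_{k+1}\|^2&\le\|w_k\|^2-\tfrac12\|w_k\|_C^2+\tfrac18(\|w_k\|_C^2+\sigma),\\
\tfrac1\kappa\mathbb E_k\|q_{k+1}\|_{C^{-1}}^2&\le\tfrac{1-\tau}\kappa\|q_k\|_{C^{-1}}^2+(\tau-2)\|w_k\|^2+2(1-\tau)\langle w_k,p_k\rangle+\tfrac18(\|w_k\|_C^2+\sigma).
\end{aligned}
$$

Put $\Psi_k=\|p_k\|^2+\kappa^{-1}\|q_k\|_{C^{-1}}^2$. Adding, with $2\langle w,p\rangle\le\|w\|^2+\|p\|^2$, we obtain

$$
\mathbb E_k\Psi_{k+1}\le(1-\tau)\Psi_k-\tfrac14\|w_k\|_C^2+\tfrac14\sigma .
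$$

Since $\Psi_0\le2\kappa\sigma$ and $N\tau\ge\log(3\kappa)\ge1$, we have $\mathbb E\Psi_k\le\sigma/(2\tau)$ for $k\ge N$. In the rest of the proof, sums run over $N\le k<2N$. Summing the last display gives $\sum\mathbb E\|w_k\|_C^2\le3N\sigma$. Martingale orthogonality then gives

$$
\mathbb E\Big\|\sum(G_k-Cw_k)\Big\|_{C^{-1}}^2\le8\ell N\sigma .
$$

The recursion also satisfies $p_{k+1}+q_{k+1}=p_k+q_k-(\frac14+\kappa\tau)G_k$, and $\|p_k+q_k\|_{C^{-1}}^2\le2\kappa\Psi_k$. Therefore

$$
\mathbb E\Big\|\sum G_k\Big\|_{C^{-1}}^2\le\frac{4\sigma}{\kappa\tau^3}\le64\ell N\sigma .
$$

The last two displays give $\mathbb E\|\sum w_k\|_C^2\le144\ell N\sigma$. ∎

### 5.2 Convergence rates

In Lemmas 3 and 4, and in the proofs of Theorem 1 and Proposition 1, we use whitened coordinates. Multiply weight vectors by $C^{1/2}$, multiply features, residuals, $z_I$ and $f_t$ by $C^{-1/2}$, and replace $\mathcal S_N$ by $C^{1/2}\mathcal S_NC^{1/2}$. Equations (4)–(7) keep their form. Now $C=I$, $H\preceq2I$ and $\|A\|^2\le4\bar\rho^2$.

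For $N\ge B_0$, Lemma 2 gives $\mathbb E\|\mathcal S_Nv-v\|^2\le\|v\|^2/16$, so $\mathbb E\|\mathcal S_Nv\|^2\le\frac{25}{16}\|v\|^2$. The two terms in

$$
\mathcal Z_Nv-A^\top v=(\widehat A_N-A)^\top\mathcal S_Nv+A^\top(\mathcal S_Nv-v)
$$

are orthogonal in expectation. Lemmas 1 and 2 thus give

$$
\mathbb E\|\mathcal Z_Nv-A^\top v\|_{H^{-1}}^2\le146\,\delta\,\frac BN\|v\|^2. \tag{8}
$$

Write $\bar g_t=g-Ax_t$, $\xi_t=g_t-\bar g_t$ and $\partial x_t=x_t-x_{t-1}$. The $\xi_t$ are martingale differences with $\xi_0=0$ and $\mathbb E\|\xi_t\|^2\le\delta\,\mathbb E\|x_t\|_H^2$. Define

$$
Q=\sum_{I\text{ dyadic}}\mathbb E\|\Delta_I\|^2,\qquad X=\sum_{t=1}^T\mathbb E\|x_t\|_H^2,\qquad S=\sum_{t=1}^T\mathbb E\|\partial x_t\|^2 .
$$

Since $T(g-A\bar x)=\Delta_{\{1,\dots,T\}}-\sum_t\xi_t$,

$$
T^2\,\mathbb E\|g-A\bar x\|^2\le2Q+2\delta X. \tag{9}
$$

The weights $c_I$ are chosen so that the auxiliary variable dissipates the quantity $Q$. The same quantity bounds the total error of the stored vectors $z_I$.

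**Lemma 3 (Energy inequality).** Under either (5) or (7), for every fixed $u$ and $e=g-Au$,

$$
\sum_{t=1}^T\mathbb E\langle f_t,u-x_t\rangle\ge\frac Q4-\frac{3\lambda}8X-4\bar\rho^2\beta S-\frac{\lambda T}4\|u\|_H^2-7T^2\|e\|^2-\|g\|^2 .
$$

*Proof.* Let $y_t=\sum_{I\in\mathcal D(t-1)}c_I\Delta_I$, and define $\zeta_t$ by $f_t=A^\top(y_t+\beta g_{t-1})+\zeta_t$. Then

$$
\langle f_t,u-x_t\rangle=\langle y_t,\bar g_t\rangle+\beta\langle g_{t-1},\bar g_t-e\rangle-\langle y_t,e\rangle+\langle\zeta_t,u-x_t\rangle .
$$

*First term.* Let $y_t^j$ be the sum of $g_k$ over those $k<t$ that lie in the same block of length $2^j$ as $t$. Expanding squares,

$$
\sum_{|I|=2^j}\|\Delta_I\|^2=\sum_t\big(\|g_t\|^2+2\langle y_t^j,g_t\rangle\big).
$$

The vector $y_t^j$ is the sum of $\Delta_I$ over $I\in\mathcal D(t-1)$ with $|I|<2^j$. Hence $\sum_{j=0}^my_t^j=y_t$. Sum over $j$ and use that $y_t$ is determined before $g_t$ is drawn:

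$$
\sum_t\mathbb E\langle y_t,\bar g_t\rangle=\frac Q2-\frac\beta2\sum_t\mathbb E\|g_t\|^2\ge\frac Q2-\frac\beta2\sum_t\mathbb E\|\bar g_t\|^2-\frac{\beta\delta}2X .
$$

*Second term.* We have $\bar g_t=\bar g_{t-1}-A\partial x_t$ and $\mathbb E\langle\xi_{t-1},\bar g_{t-1}-e\rangle=0$. Polarization and Young's inequality give

$$
\begin{aligned}
\mathbb E\langle g_{t-1},\bar g_t-e\rangle&=\mathbb E\langle\bar g_{t-1},\bar g_t-e\rangle-\mathbb E\langle\xi_{t-1},A\partial x_t\rangle\\
&\ge\tfrac12\mathbb E\|\bar g_t\|^2-\mathbb E\|A\partial x_t\|^2-\tfrac\delta2\mathbb E\|x_{t-1}\|_H^2-\tfrac12\|e\|^2 .
\end{aligned}
$$

After multiplication by $\beta$, the terms $\|\bar g_t\|^2$ cancel those in the first bound.

*Third term.* For each $j<m$, exactly $T/2^{j+1}$ blocks of length $2^j$ occur in (4), and each occurs in $2^j$ rounds. Over these blocks,

$$
\sum_Ic_I^2|I|^2=\frac{T^2}2\sum_{k=1}^mk^22^{-k}\le3T^2 .
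$$

Consequently $\sum_t\mathbb E\langle y_t,e\rangle=\sum_Ic_I|I|\,\mathbb E\langle\Delta_I,e\rangle\le Q/8+6T^2\|e\|^2$.

*Fourth term.* The vector $\zeta_t$ is a sum of at most $\beta$ errors, each with weight at most $\beta$. By (8), the error of $z_I$ has mean square at most $146\delta\,\mathbb E\|\Delta_I\|^2/|I|$ in the $H^{-1}$ norm, and it occurs in $|I|$ rounds. Also $\sum_t\mathbb E\|g_{t-1}\|^2\le Q+\|g\|^2$. Thus

$$
\sum_t\mathbb E\|\zeta_t\|_{H^{-1}}^2\le146\beta^3\delta(2Q+\|g\|^2)\le\frac\lambda{32}(2Q+\|g\|^2).
$$

On every sample path,

$$
\langle\zeta_t,u-x_t\rangle\ge-\frac2\lambda\|\zeta_t\|_{H^{-1}}^2-\frac\lambda4\big(\|u\|_H^2+\|x_t\|_H^2\big).
$$

No independence between $\zeta_t$ and $x_t$ is needed. Add the four bounds, and use $\beta\delta\le\lambda/8$ and $\beta\le2T$. ∎

**Lemma 4 (One preconditioned step).** The matrix $P=\mathbb E\mathcal S_B$ is symmetric, with $\frac34I\preceq P\preceq\frac54I$. For fixed $x,u,v$ and $k=\alpha\mathcal S_Bv$,

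$$
\mathbb E\langle v,u-x-k\rangle\le\frac{\|x-u\|_{P^{-1}}^2-\mathbb E\|x+k-u\|_{P^{-1}}^2}{2\alpha}-\frac{\mathbb E\|k\|^2}{5\alpha}.
$$

*Proof.* The claims about $P$ follow from Lemma 2 and Jensen's inequality. Expanding the square shows that the left side minus the first fraction equals

$$
-\frac\alpha2\Big(v^\top Pv-\mathbb E\|(\mathcal S_B-P)v\|_{P^{-1}}^2\Big)\le-\frac\alpha2\Big(\frac34-\frac1{12}\Big)\|v\|^2=-\frac\alpha3\|v\|^2 .
$$

Finally, $\mathbb E\|k\|^2\le\frac{25}{16}\alpha^2\|v\|^2$. ∎

**Theorem 1 (Rate of BD-TD).** For every $g$ and $u$, whether or not $A$ is singular,

$$
\mathbb E\|g-A\mathcal Rg\|_{C^{-1}}^2\le c\left[\|g-Au\|_{C^{-1}}^2+\bar\rho^2\beta^3\left(\frac{\ell\,\|u\|_H^2}{BT}+\frac{\|u\|_C^2}{T^2}\right)\right]. \tag{10}
$$

Suppose that $A$ is nonsingular, and let

$$
N_H=\bar\rho^2\ell\,\Lambda_H+\bar\rho\sqrt{\kappa\ell\,\Lambda_C}.
$$

For $\varepsilon\in(0,1)$, a call with $\widetilde O(N_H/\varepsilon)$ samples achieves $\mathbb E\|g-A\mathcal Rg\|_{C^{-1}}^2\le\varepsilon\|g\|_{C^{-1}}^2$ for every $g$.

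*Proof.* Apply Lemma 4 conditionally in each round and sum:

$$
\sum_t\mathbb E\langle f_t-\lambda\widehat H_Bx_{t-1},u-x_t\rangle\le\frac{\|u\|^2}\alpha-\frac S{5\alpha}.
$$

The batch defining $\widehat H_B$ is independent of $x_{t-1}$, so

$$
\mathbb E\langle\widehat H_Bx_{t-1},x_t-u\rangle=\mathbb E\langle Hx_{t-1},x_t-u\rangle+\mathbb E\langle(\widehat H_B-H)x_{t-1},\partial x_t\rangle .
$$

By polarization, Young's inequality and $H\preceq2I$,

$$
\langle Hx_{t-1},x_t-u\rangle\ge\tfrac12\|x_t\|_H^2+\tfrac14\|x_{t-1}\|_H^2-\|\partial x_t\|^2-\|u\|_H^2 .
$$

By Lemma 1 and $B\ge2\ell$, the remaining expectation is at least $-\frac14\mathbb E\|x_{t-1}\|_H^2-\mathbb E\|\partial x_t\|^2$. Hence

$$
\sum_t\mathbb E\langle\widehat H_Bx_{t-1},x_t-u\rangle\ge\tfrac12X-T\|u\|_H^2-2S .
$$

Combine these bounds with Lemma 3. Since $1/(5\alpha)\ge4\bar\rho^2\beta+2\lambda$, the terms in $S$ can be dropped. What remains is

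$$
\frac Q4+\frac\lambda8X\le\frac{\|u\|^2}\alpha+\frac54\lambda T\|u\|_H^2+7T^2\|e\|^2+\|g\|^2 .
$$

Now (10) follows from (9), because $\delta\le\lambda$, $1/\alpha\le c\bar\rho^2\beta^3$ and $\|g\|^2\le2\|e\|^2+8\bar\rho^2\|u\|^2$.

For the last claim, take $u=A^{-1}g$ and $B=B_0$. It suffices that

$$
T=\widetilde O\Big(1+\frac{\bar\rho^2\ell\Lambda_H}{B_0\varepsilon}+\bar\rho\sqrt{\Lambda_C/\varepsilon}\Big).
$$

Lemma 1 gives $\bar\rho\sqrt{\Lambda_C}\ge1/2$, so $7\beta B_0T=\widetilde O(N_H/\varepsilon)$. ∎

Recentering on growing batches, as in [21], turns this into a sharp statistical guarantee. Let $\sigma_*^2=\mathbb E\|\rho(r-\chi^\top\theta^*)\phi\|_{C^{-1}}^2$.

**Corollary 1 (First-order error of LSTD).** Suppose that $A$ is nonsingular. Fix $\theta_0$, $\omega\in(0,1/4]$ and integers $K,n\ge1$. Using $n/(1-\omega)+\widetilde O(KN_H/\omega^2)$ samples, $K$ calls of BD-TD produce $\theta_K$ with

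$$
\Big(\mathbb E\|A(\theta_K-\theta^*)-\bar\xi\|_{C^{-1}}^2\Big)^{1/2}\le\omega^K\sqrt{J(\theta_0)}+\frac{3\sqrt\omega\,\sigma_*}{\sqrt n}.
$$

Here $\bar\xi=\widehat b-\widehat A\theta^*$ is evaluated on a batch of at least $n$ samples, so $A^{-1}\bar\xi$ is the first-order error of LSTD on that batch. In particular,

$$
\sqrt{\mathbb EJ(\theta_K)}\le\omega^K\sqrt{J(\theta_0)}+(1+3\sqrt\omega)\,\sigma_*/\sqrt n .
$$

*Proof.* Use Theorem 1 with $\varepsilon=\omega^2/9$. In epoch $k$, form $\hat g=\widehat b-\widehat A\theta_{k-1}$ from one fresh batch of size

$$
n_k=\big\lceil\max\{\omega^{K-k}n,\ 18\bar\rho^2\ell\Lambda_H/\omega^2\}\big\rceil,
$$

and set $\theta_k=\theta_{k-1}+\mathcal R\hat g$. With $\bar\xi_k=\widehat b-\widehat A\theta^*$,

$$
A(\theta_k-\theta^*)-\bar\xi_k=-(\widehat A-A)(\theta_{k-1}-\theta^*)-(\hat g-A\mathcal R\hat g).
$$

Measure vectors by $(\mathbb E\|\cdot\|_{C^{-1}}^2)^{1/2}$, and put $j_k=\sqrt{\mathbb EJ(\theta_k)}$. By Lemma 1, the first term on the right has size at most $\omega j_{k-1}/3$. The vector $\hat g$ has size at most $2j_{k-1}+\sigma_*/\sqrt{n_k}$. So the left side has size at most $\omega j_{k-1}+\omega\sigma_*/\sqrt{n_k}$, and

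$$
j_k\le\omega j_{k-1}+(1+\omega)\sigma_*/\sqrt{n_k}.
$$

Iterate, and use $(1+\omega)/(1-\sqrt\omega)\le1+3\sqrt\omega$. ∎

**Remark 1 (Trajectories).** Suppose that $n$ samples are used in total and that the behavior chain satisfies $P_\mu^k(s,s')\le(1+1/n)d_\mu(s')$ for all $s,s'$. Skip $k$ steps before each retained transition. The retained samples have density at most $(1+1/n)^n<3$ relative to independent samples. All upper bounds on mean squared errors therefore hold along one trajectory with an extra factor of 3.

**Proposition 1 (Rate of the blind counterpart).** Let $U\ge\max\{1,\Lambda_H\}$ be finite, and let $\sqrt U\le L<2\sqrt U$. Choose $B\ge B_0$ large enough that $\lambda\le1/(24\sqrt U)$. Then

$$
\mathbb E\|g-A\mathcal R^0g\|_{C^{-1}}^2\le c\left(\frac{\sqrt U}T+\frac{\bar\rho^2\beta^3\Lambda_C}{T^2}\right)\|g\|_{C^{-1}}^2 .
$$

*Proof.* Put $u=A^{-1}g$ and $D=\sum_t\mathbb E\|x_t''\|^2$. Apply Lemma 4 at $x_{t-1}'$ with comparator $u$, and at $(1-1/L)x_{t-1}''$ with comparator $0$. Adding and summing,

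$$
\sum_t\mathbb E\langle f_t,u-x_t\rangle\le\frac{\|u\|^2}\alpha-\frac2{5\alpha}\Big(\frac DL+\sum_t\mathbb E\|k_t\|^2\Big).
$$

Since $\partial x_t=2k_t-x_{t-1}''/L$, we have $S\le8\sum_t\mathbb E\|k_t\|^2+2D/L$. As $1/\alpha\ge80\bar\rho^2\beta$, the right side is at most $\|u\|^2/\alpha-4\bar\rho^2\beta S-24D/L$. Lemma 3 now gives

$$
\frac Q4+\frac{24D}L\le\frac{3\lambda}8X+\frac{\|u\|^2}\alpha+\Big(\frac{\lambda TU}4+1\Big)\|g\|^2. \tag{11}
$$

It remains to bound $X$. By (7), $x_t=2x_t''+L^{-1}\sum_{k<t}x_k''$. On a dyadic block $I$ of length $L$, the iterate $x_t$ therefore differs from a vector constant on $I$ by $2x_t''+L^{-1}\sum_{k\in I,\,k<t}x_k''$. If $\bar x_I$ is the block average, it follows that

$$
\sum_{t\in I}\|x_t-\bar x_I\|^2\le9\sum_{t\in I}\|x_t''\|^2 .
$$

Moreover, $\|\bar x_I\|_H^2\le U\|A\bar x_I\|^2$ and $LA\bar x_I=Lg-\Delta_I+\sum_{t\in I}\xi_t$. Splitting each block into its average and its fluctuation gives

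$$
X\le18D+\frac{3U}L\big(TL\|g\|^2+Q+\delta X\big).
$$

We have $\delta\le\lambda\le\min\{1/L,\ L/(24U)\}$. Absorbing the last term gives

$$
\frac\lambda2X\le\frac{18D}L+\frac{LT}8\|g\|^2+\frac Q8 .
$$

Together with (11), this yields $(Q+\lambda X)/8\le\|u\|^2/\alpha+2LT\|g\|^2$. Conclude by (9). ∎

### 5.3 Sample-complexity comparison with behavior-blind methods

Let $\mathcal P(\gamma,\ell,U,V)$ consist of all problems, of any dimension, that have discount $\gamma$, satisfy Assumption 1 with $\bar\rho=2$ and $\kappa=\ell$, and have $\Lambda_H\le U$ and $\Lambda_C\le V$. An estimator *succeeds* on this class if

$$
\mathbb EJ(\hat\theta)\le\tfrac15\mathbb E[r^2]
$$

on each of its problems. The estimator may depend on $(\gamma,\ell,U,V)$. Let $n^*$ be the least sample size of a successful estimator, and let $n^*_{\rm blind}$ be the least sample size of a successful blind estimator.

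**Theorem 2 (The value of behavior information).** Let $\ell\ge8/5$, $V\ge1$, and

$$
7\max\{\sqrt V,\ (1-\gamma)V\}\le U\le V/7. \tag{12}
$$

Then

$$
\frac{\ell U}{20}\le n^*\le\widetilde O(\ell U),\qquad\qquad \frac{\ell\sqrt{UV}}{2000}\le n^*_{\rm blind}\le\widetilde O\big(\ell\sqrt{UV}\big).
$$

The upper bounds are attained by BD-TD and by its blind counterpart.

Up to constants, (12) consists of the universal constraints (2) and the condition $\Lambda_H\ge\sqrt{\Lambda_C}$. The latter holds whenever the features span the constant function, because then $\Lambda_C\ge(1-\gamma)^{-2}$, as shown in the proof of Proposition 2.

*Proof.* **Upper bounds.** Apply $\mathcal R$ or $\mathcal R^0$ to $\widehat b=\widehat b_{B_0}$. We have $\|b\|_{C^{-1}}^2\le4\mathbb Er^2$ and $\mathbb E\|\widehat b-b\|_{C^{-1}}^2\le\mathbb Er^2/576$. Also

$$
J(\hat\theta)\le2\|\widehat b-A\hat\theta\|_{C^{-1}}^2+2\|\widehat b-b\|_{C^{-1}}^2 .
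$$

So a solver with relative mean squared residual $1/100$ succeeds. By Theorem 1, BD-TD achieves this with $\widetilde O(\ell U+\ell\sqrt V)=\widetilde O(\ell U)$ samples. In Proposition 1, it suffices to take $T=\widetilde O(\sqrt V)$ and $B=\widetilde O(\ell\sqrt U)$.

**A family of problems.** Put $\nu=8/(5\ell)$. There are three states.

| State | $d_\mu$ | Feature | Reward |
|---|---|---|---|
| 0 | $1-\nu$ | $0$ | $0$ |
| 1 | $\nu/2$ | $1/2$ | $1$ |
| 2 | $\nu/2$ | $1$ | $1$ |

State 0 is absorbing. There are two actions. The first moves $1\to2$ with probability $hp$ and $2\to1$ with probability $h(1-p)$, and otherwise leaves the state unchanged. The second does the same with $p$ replaced by $1-p$. The behavior policy is uniform, so the listed weights are stationary. The target policy takes the first action.

Replace the parameter $p$ by $a=5(1-\gamma)+\gamma h(2-3p)$, and call the problem $(h,a)$. Direct computation gives

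$$
C=\frac{5\nu}8=\frac1\ell,\qquad b=\frac{3\nu}4,\qquad A=\frac{\nu a}8,\qquad H=\frac\nu8\Big(5(1-\gamma)+\frac{\gamma h}2\Big).
$$

In particular, $(A,b,C)$ does not depend on $h$.

Condition (12) implies $\gamma\ge48/49$. Call $(h,a)$ admissible if $40(1-\gamma)\le h\le1$ and $|a|\le h/8$. For such pairs, $p\in[1/2,5/6]$ and

$$
\Lambda_C=25/a^2,\qquad\Lambda_H\le4h/a^2 .
$$

Assumption 1 holds with $\bar\rho=2$ and $\kappa=\ell$, because $\mathbb E[\chi^2\phi^2]/H\le2=2\ell C$.

Let $a_0=5/\sqrt V$ and $a_1=2/\sqrt U$. By (12), $a_0\le a_1$, and each problem

$$
(Ua^2/4,\ a),\qquad a_0\le|a|\le a_1, \tag{13}
$$

is admissible and belongs to the class. Since $\mathbb Er^2=\nu$ and $J(\theta)=\frac9{10}\nu(1-a\theta/6)^2$, a successful estimator satisfies

$$
\mathbb E(1-a\hat\theta/6)^2\le1/4 \tag{14}
$$

on each problem (13). The problems $(1,a)$ with $|a|\le a_1$ are also admissible, although they need not belong to the class.

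**A complex change of measure.** For $h=1$, the law of one sample is affine in $a$. Its density relative to the problem $(1,a_1)$ is $1+(a-a_1)W$ for a real random variable $W$. From now on, expectations are under $(1,a_1)$. Then $\mathbb EW=0$ and

$$
\mathbb EW^2=\frac\nu{9\gamma^2p(1-p)}\le\nu\le\frac2\ell .
$$

Let $\hat\theta$ be a successful estimator with $n$ samples. Put $Y=a_1\hat\theta/6$ and $K=8n/(\ell U)$. For $z\in\mathbb C$, define

$$
\mathcal L(z)=\prod_{i=1}^n\big(1+a_1(z-1)W_i\big),\qquad F(z)=\mathbb E[Y\mathcal L(z)] .
$$

The function $F$ is a polynomial with real coefficients. For $z\in[-1,1]$, its value is the mean of $Y$ on the problem $(1,a_1z)$. By independence,

$$
\mathbb E\mathcal L(z)=1,\qquad \mathbb E|\mathcal L(z)|^2\le\exp(K|z-1|^2). \tag{15}
$$

**Lower bound for all estimators.** Apply (14) at $a=\pm a_1$, where $h=1$. It gives $F(1)\ge1/2$, $F(-1)\le-1/2$, $\operatorname{Var}Y\le1/4$ and $\mathbb EY^2\le9/4$. By Cauchy–Schwarz and (15),

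$$
1\le(F(1)-F(-1))^2=\operatorname{Cov}(Y,\mathcal L(-1))^2\le\tfrac14\big(\exp(4K)-1\big).
$$

Hence $K\ge(\log5)/4>2/5$, which proves $n\ge\ell U/20$.

**Lower bound for blind estimators.** Let $\eta=a_0/a_1=\frac52\sqrt{U/V}$. If $\eta>1/2$, the previous bound already gives $n\ge\ell\sqrt{UV}/100$. Assume $\eta\le1/2$.

A blind estimator has the same mean on $(1,a)$ as on $(Ua^2/4,a)$. Thus (14) and Jensen's inequality imply

$$
|1-zF(z)|\le1/2\qquad\text{for real }z\text{ with }\eta\le|z|\le1 .
$$

On the disc $|z|\le2$, Cauchy–Schwarz and (15) give $|zF(z)|\le3\exp(9K/2)$. By Cauchy's estimate, truncating the Taylor series of $zF(z)$ after degree

$$
k=\big\lceil\log_2\big(12\exp(9K/2)\big)\big\rceil\le20K
$$

changes it by at most $1/4$ on $[-1,1]$. The inequality $k\le20K$ uses $K>2/5$. We obtain a real polynomial $q$ of degree at most $k$ with

$$
q(0)=1,\qquad |q(z)|\le3/4\quad\text{for real }z\text{ with }\eta\le|z|\le1 .
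$$

Let $q_*=\max_{[-1,1]}|q|\ge1$. This maximum is attained in $(-\eta,\eta)$, while $|q(\pm\eta)|\le3q_*/4$. So $|q'|\ge q_*/(4\eta)$ at some point of $(-\eta,\eta)$.

Bernstein's inequality states that $|q'(z)|\le kq_*/\sqrt{1-z^2}$ on $(-1,1)$. It follows that $k\ge1/(5\eta)$. Therefore $K\ge1/(100\eta)$, and

$$
n\ge\frac{\ell U}{800\eta}=\frac{\ell\sqrt{UV}}{2000}.\qquad∎
$$

**Corollary 2 (Horizon exponents).** Fix $c_0\ge1$. Let $\ell\ge8/5$, $\gamma\ge48/49$, $U=7c_0/(1-\gamma)$ and $V=c_0/(1-\gamma)^2$. Then

$$
n^*=\widetilde\Theta\Big(\frac\ell{1-\gamma}\Big),\qquad n^*_{\rm blind}=\widetilde\Theta\Big(\frac\ell{(1-\gamma)^{3/2}}\Big).
$$

*Proof.* These values satisfy (12). ∎

### 5.4 Mean-operator comparison with GTD2-MP and STHTD-MP

Following [1], let $q_M(\alpha)$ be the spectral radius of $I-\alpha K_M+\alpha^2K_M^2$, where

$$
K_M=\begin{pmatrix}0&-A^\top\\A&M\end{pmatrix}.
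$$

This is the mean contraction factor of GTD2-MP for $M=C$, and of STHTD-MP for $M=H$.

**Proposition 2 (Long horizons).** Fix the transitions, policies and features, with $C\succ0$, and let $\gamma\to1$. Suppose that the features span the constant function. Put $A_1=\mathbb E[\rho\phi(\phi-\phi')^\top]$.

1. If the $d\times(d+1)$ matrix $[A_1,\ \mathbb E\phi]$ has rank $d$, then $\Lambda_H=\Theta((1-\gamma)^{-1})$ and $\Lambda_C=\Theta((1-\gamma)^{-2})$. Hence $N_H=O((1-\gamma)^{-1})$.
2. If the behavior chain is irreducible and $\mathbb E[\rho\phi']\ne\mathbb E\phi$, then $\inf_{\alpha>0}q_M(\alpha)\ge1-O((1-\gamma)^2)$ for both $M=C$ and $M=H$.

*Proof.* Let $x_{\mathbf 1}$ represent the constant function 1. Then

$$
A_1x_{\mathbf 1}=0,\qquad Ax_{\mathbf 1}=(1-\gamma)\mathbb E\phi=(1-\gamma)Cx_{\mathbf 1},\qquad \|x_{\mathbf 1}\|_C^2=1,\qquad \|x_{\mathbf 1}\|_H^2=1-\gamma .
$$

So $\Lambda_H\ge(1-\gamma)^{-1}$ and $\Lambda_C\ge(1-\gamma)^{-2}$.

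For part 1, write $x=tx_{\mathbf 1}/(1-\gamma)+x^\perp$ with $x^\perp\perp x_{\mathbf 1}$. Then $Ax=t\,\mathbb E\phi+Ax^\perp$. By the rank condition, this linear map of $(t,x^\perp)$ converges to an invertible map as $\gamma\to1$. Thus $|t|+\|x^\perp\|=O(\|Ax\|)$. Since $\|x\|_H\le|t|(1-\gamma)^{-1/2}+\sqrt2\|x^\perp\|$, the bound on $\Lambda_H$ follows. The bound on $\Lambda_C$ follows from (2).

For part 2, choose a unit vector $u$ with $A_1^\top u=0$. Since $A=A_1+(1-\gamma)\mathbb E[\rho\phi\phi'^\top]$, we have $\|A^\top u\|\le1-\gamma$. Also $A_1^\top x_{\mathbf 1}=\mathbb E\phi-\mathbb E[\rho\phi']\ne0$, so $u$ represents a nonconstant function. By irreducibility and (1), there is $m_0>0$ with $u^\top Mu\ge m_0$ for all $\gamma\ge1/2$.

The characteristic polynomial of $K_M$ is $\det(z^2I-zM+AA^\top)$. The symmetric matrix inside the determinant is positive semidefinite at $z=0$. For $\gamma$ near 1, its quadratic form at $u$ is negative when $z=2(1-\gamma)^2/m_0$. So $K_M$ has an eigenvalue in $[0,\,2(1-\gamma)^2/m_0]$.

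Since $\operatorname{tr}K_M\ge m_0$, some eigenvalue has modulus at least $m_0/(2d)$. The inequality $|1-z+z^2|<1$ forces $|z|<2$, so $q_M(\alpha)<1$ forces $\alpha<4d/m_0$. The small eigenvalue then gives $q_M(\alpha)\ge1-8d(1-\gamma)^2/m_0^2$. ∎

## 6. A Two-State Example

Take states $s\in\{1,2\}$ and two actions, each leading to one of the states. The behavior policy is uniform, and the target policy always moves to state 2. Let $\phi(s)=(1,s)^\top/\sqrt5$. This is the classical two-state counterexample with a constant feature added. Here

$$
5A=\begin{pmatrix}1-\gamma&\frac32-2\gamma\\[2pt]\frac32(1-\gamma)&\frac52-3\gamma\end{pmatrix}.
$$

The trace is negative for $\gamma>7/8$, so the mean TD recursion is unstable.

The range of $A_1$ is spanned by $(1,1)^\top$, while $\sqrt5\,\mathbb E\phi=(1,3/2)^\top$ and $\sqrt5\,\mathbb E[\rho\phi']=(1,2)^\top$. Both parts of Proposition 2 apply. The slowest mean mode of either Mirror-Prox method needs $\Omega((1-\gamma)^{-2})$ iterations to halve, whereas the burn-in of BD-TD is $\widetilde O((1-\gamma)^{-1})$ samples. For $\gamma$ near 1, the example lies in the class of Corollary 2 with $c_0$ and $\ell$ independent of $\gamma$.

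## 7. Related Work

The metric $H$ and the question studied here come from Chen et al. [1], who build on hybrid TD [5] and saddle-point TD [4]. The second form in (1) is the Dirichlet decomposition used for on-policy TD by Ollivier [12] and by Liu and Olshevsky [13].

Linear horizon dependence is known on-policy. Li, Lan and Pananjady [10] obtain it for the oracle complexity. Ji, Lan and Zhu [11] obtain it for the transient term of the sample complexity, by bounding the noise with the operator's own monotonicity form. Their noise condition is the on-policy counterpart of Lemma 1. These analyses use monotonicity of the TD operator, which can fail off-policy.

For off-policy problems, the TDC bound of Li et al. [7] contains the inverse fourth power of the smallest eigenvalue of $A^\top C^{-1}A$. The LSTD analysis of Perdomo et al. [8] is governed by $\Lambda_C$, and the burn-in in the population bound of Amortila et al. [9] depends on the smallest singular value of $A$. Theorem 2 identifies $\Lambda_H$ as the parameter that controls the sample threshold, and reaches that threshold without storing a matrix. With exact matrix products, avoiding the squared condition number is classical [22, 23]. Theorem 2 shows that sampling noise prevents blind methods from realizing that gain in full.

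Several ingredients are borrowed.

- The covariance solver is that of [14]; see also [15].
- The first term of (4) is a primal-dual extrapolation in the style of [20], and the epochs of Corollary 1 follow [21].
- Dyadic decompositions of running sums appear in private counting [16] and in matrix-vector maintenance [17].
- Combining several damping scales appears in aggregated momentum [18] and corner gradient descent [19].
- The lower bound on $n^*$ is a Chapman–Robbins argument [24]. The blind lower bound combines that change of measure with the polynomial method for linear equations [23].

## 8. Discussion

The lower-bound family shows what $H$ contributes. Small values of $|A|$ occur in slowly moving chains, where the noise is small and aggressive updates are needed. Larger values occur in fast chains, where the same updates amplify the noise. The mean of a blind method must handle both regimes with one polynomial in $A$. The matrix $H$ measures the speed of the chain and supplies the appropriate damping. The proof uses both signs of $A$, which is possible only off-policy.

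The blind lower bound is limited to Definition 1. LSTD, projections, data-dependent step sizes, and extra-gradient steps that reuse a sample [25] generally fall outside it, because their means depend on further moments of the transitions. The lower bound on $n^*$ applies to all of them.

Optimality is proved in the minimax sense, for bounded importance ratios and $\kappa=\ell$. We do not claim that the term $\sqrt{\kappa\ell\Lambda_C}$ is necessary when $\kappa\gg\ell$. The constants and logarithms have not been optimized, and no experiments are reported. The guarantees concern the projected Bellman equation and do not bound the approximation error of its solution.

## 9. Conclusion

Behavior-policy transitions give a polynomial saving in off-policy prediction. Up to leverage and logarithmic factors, blind estimators need $\sqrt{\Lambda_H\Lambda_C}$ samples, and the unrestricted optimum is $\Lambda_H$. Adding the single statistic $H$, as damping on the value weights, closes this gap at linear cost per sample. On long-horizon problems with on-policy conditioning, the best exponent of the horizon falls from $3/2$ to $1$.
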